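# The noise tolerance of derivative-free methods for box-constrained underdetermined nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much bounded evaluation error can be tolerated when $m$ equations in $n\ge m$ unknowns are solved in a box without derivatives. The Jacobian is assumed to be Lipschitz continuous, and the linearized problem uniformly regular on the initial level set. Let $\nu$ be the dimensionless noise level. Fix sufficiently large bounds on the condition number and on the ratio of the initial residual to the error. For large $n$ and a budget of $n^4\le N\le e^{cn}$ evaluations, the largest tolerable $\nu$ has order $\min\{1,\ln N/(n-m+1)\}$ for deterministic methods, and the square root of this for randomized methods. Square systems therefore tolerate a noise level independent of their size. The upper bounds are attained by correcting a finite-difference matrix with Broyden updates. We also show that a single bound can raise the efficiently attainable residual by a factor of the order of the condition number, and we obtain the corresponding exponents for equality constrained optimization.

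**Keywords:** Underdetermined nonlinear systems; Bound constraints; Broyden update; Noisy evaluations; Evaluation complexity

## 1. Introduction

We study the system

$$F(x)=0,\qquad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$

where $F:\Omega\to\mathbb R^m$ is continuously differentiable with Jacobian $J$, $1\le m\le n$, $n\ge2$, and the bounds may be infinite. We write $p=n-m$. An evaluation at $x\in\Omega$ returns a vector $\tilde F(x)$ with

$$\|\tilde F(x)-F(x)\|\le\delta .\tag{2}$$

The errors may be systematic, so repeating an evaluation need not reduce them. The initial point $x_0\in\Omega$ satisfies $\|F(x_0)\|\le\Lambda\delta$. Let $\Gamma=\{x\in\Omega:\|F(x)\|\le\|F(x_0)\|\}$. The constants $\delta,L,\sigma>0$ and $\kappa,\Lambda\ge1$ are known, and we make three assumptions.

- **(A1)** $J$ is $L$-Lipschitz on $\Omega$, and $u_i-l_i\ge\sigma/L$ for all $i$.
- **(A2)** For $x\in\Gamma$, the $m$ singular values of $J(x)$ lie in $[\sigma,\kappa\sigma]$.
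- **(A3)** For $x\in\Gamma$ there is $d$ with $F(x)+J(x)d=0$, $x+d\in\Omega$ and $\|d\|\le\|F(x)\|/\sigma$.

If $l<u$, the condition on the widths can be met by increasing $L$. Without bounds, (A3) follows from (A2). Up to rescaling $x$ and $F$, the numbers $L,\sigma,\delta$ matter only through the *noise level*

$$\nu=L\delta/\sigma^2 .$$

Echebest, Schuverdt and Vignau [6] proposed a method for (1) that starts from a finite-difference Jacobian and continues with Broyden updates. They had in mind function values obtained from experiments, and the restoration phase of a derivative-free optimization method. Their analysis treats exact values. They also point out that the Broyden matrix is not known to describe the tangent space needed in the optimization phase. We ask how accurate the experiments must be for any method to accomplish these tasks.

The usual estimate for a finite-difference matrix $B$ is $\|B-J\|\le2\sqrt{nL\delta}$; see [2] for gradients. It guarantees a useful Newton step only if $\nu=O(1/n)$. Difference errors accumulate similarly in the analysis of Newton–Krylov methods [3]. Estimates that do not involve the dimension are available for contractive fixed-point problems [18].

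Limits on tolerable noise have been studied for convex minimization [16,17], for approximate local minima [8], and for highly smooth objectives [11]. With exact values, a polynomial gap between deterministic and randomized minimization is proved in [13]. Lower bounds for Gauss–Newton type methods are given in [19]. We know of no earlier determination of the noise threshold for nonlinear systems.

Put $\beta=1$ if $\Omega=\mathbb R^n$, and $\beta=\kappa$ otherwise. We say that a method *solves* (1) if it returns $x\in\Omega$ with $\|F(x)\|\le31\beta\delta$. A randomized method must do so with probability at least $2/3$. Under (A1)–(A3), with $\kappa$ and $\Lambda$ fixed and sufficiently large, we prove the following worst-case evaluation counts. Factors polynomial in $n$ are omitted, and the constants may depend on $\kappa$ and $\Lambda$.

| Noise level | Deterministic methods | Randomized methods |
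|---|---|---|
| $\nu$ below a small constant | $\exp(\Theta(\nu p))$ | $\exp(\Theta(\nu^2p))$ |
| $\nu$ above a large constant | $\exp(\Omega(n))$ | $\exp(\Omega(n))$ |

In the first row the exponent involves only $p$, the number of degrees of freedom. Square systems are solved at a constant noise level with $O(n)$ evaluations per iteration, although at that level no deterministic method of polynomial cost can approximate their Jacobian. For $\nu=p^{-1/2}$ and large $p$, randomized methods have polynomial cost, while deterministic ones need $\exp(\Omega(\sqrt p))$ evaluations.

The upper bounds rest on one observation: a matrix can be validated for Newton's method by testing it on a subspace of dimension at most $p+2$. Each failed test yields a Broyden update that decreases the error in the Frobenius norm. That norm is the classical potential for this update [4,10].

Section 2 shows how to measure the Jacobian on a subspace. Section 3 presents the method and its complexity. Section 4 contains the lower bounds and the resulting thresholds. Section 5 treats the optimization phase, and Section 6 gives conclusions.

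**Notation**

- $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm.
- $A|_S$ is the restriction of $A$ to a subspace $S$, $A^\dagger$ is the pseudoinverse, and $\sigma_m(A)$ is the $m$-th largest singular value.
- $c$ and $C$ are positive absolute constants that may change between occurrences.
- Only evaluations are counted. A method with budget $N$ returns a point $\hat x\in\Omega$ after at most $N$ evaluations, whatever the answers.

## 2. Measuring the Jacobian on a subspace

This section uses only (A1). Fix $x\in\Omega$ and write $J=J(x)$. We first define a difference whose evaluation points lie in the box.

Let $\varsigma_i=1$ if $u_i-x_i\ge\sigma/(2L)$, and $\varsigma_i=-1$ otherwise. For $z\in\mathbb R^n$ put $z_i^\pm=\varsigma_i\max\{\pm\varsigma_iz_i,0\}$. Then

$$z=z^+-z^-,\qquad \|z^+\|^2+\|z^-\|^2=\|z\|^2 .$$

If $\|z\|\le\sigma/(2L)$, both points $x+z^\pm$ belong to $\Omega$, and we define

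$$D(z)=\tilde F(x+z^+)-\tilde F(x+z^-).$$

**Proposition 1.** *There is a function $e$, independent of the evaluation errors, such that for $\|z\|,\|z'\|\le r\le\sigma/(2L)$,*

$$\|D(z)-Jz-e(z)\|\le2\delta,\qquad \|e(z)\|\le\tfrac L2\|z\|^2,\qquad \|e(z)-e(z')\|\le2Lr\|z-z'\|.$$

**Proof.** Let $R(y)=F(x+y)-F(x)-Jy$ and $e(z)=R(z^+)-R(z^-)$. On the convex set $\{y:x+y\in\Omega,\ \|y\|\le r\}$, the map $R$ is $Lr$-Lipschitz and satisfies $\|R(y)\|\le L\|y\|^2/2$. The maps $z\mapsto z^\pm$ are 1-Lipschitz. The three bounds follow. □

In particular, if $\nu\le1/16$ and $r_0=2\sqrt{\delta/L}$, every unit vector $w$ satisfies

$$\|D(r_0w)/r_0-Jw\|\le2\sqrt{L\delta}.\tag{3}$$

A *fit* of finitely many pairs $(w,y_w)\in S\times\mathbb R^m$ is a linear map $Y:S\to\mathbb R^m$ that minimizes $\max_w\|Yw-y_w\|$.

**Proposition 2.** *Suppose that every unit vector of $S$ is within $1/2$ of one of the vectors $w$, and that $\|y_w-Jw\|\le\eta$ for all pairs. Then a fit satisfies $\|Y-J|_S\|\le4\eta$.*

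**Proof.** Since $J|_S$ is a candidate, $\|(Y-J)w\|\le2\eta$ for all $w$. Hence $\|Y-J|_S\|\le2\eta+\frac12\|Y-J|_S\|$. □

Recall that the unit sphere of a $k$-dimensional space has a $t$-net with at most $(1+2/t)^k$ points. The following procedure has a deterministic and a randomized version. The latter modifies spherical gradient estimation [7] by averaging, for each direction, only over the samples in two opposite caps.

**Algorithm 1. Subspace measurement**

Given a subspace $S$ of dimension $s\ge2$ and $\tau\in(0,\sigma]$ with $\omega:=L\delta/\tau^2\le1/1600$.

*Version D.*

- **Step 1.** Let $k=\min\{s,\lfloor1/(64\omega)\rfloor\}$. Split $S$ into $k$ orthogonal blocks of dimension at most $\lceil s/k\rceil$.
- **Step 2.** In each block, fit the pairs $(w,D(r_0w)/r_0)$, with $w$ in a $1/2$-net of its unit sphere. Return the linear map $Y$ on $S$ that agrees with these fits.

*Version R*, with failure probability $\gamma\in(0,1)$.

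- **Step 1.** Let $r=\tau/(20L)$ and $\theta=\max\{400\omega,1/(4\sqrt s)\}$. For unit vectors $w,z\in S$, put $\chi_w(z)=\operatorname{sign}\langle w,z\rangle$ if $|\langle w,z\rangle|\ge\theta$, and $\chi_w(z)=0$ otherwise. Let $\mu=\mathbb E[\chi_w(z)\langle w,z\rangle]$ for $z$ uniform on the unit sphere of $S$. This number does not depend on $w$.
- **Step 2.** Draw $T=\lceil288\mu^{-2}\ln(2\cdot9^s/\gamma)\rceil$ independent uniform unit vectors $z_i\in S$, and evaluate $D(rz_i)$.
- **Step 3.** For $w$ in a $1/4$-net of the unit sphere of $S$, form
$$\tilde w=\frac1{T\mu}\sum_i\chi_w(z_i)z_i,\qquad y_w=\frac1{T\mu r}\sum_i\chi_w(z_i)D(rz_i).$$
Return a fit $Y$ of the pairs $(\tilde w,y_w)$.

**Proposition 3.** *Version D returns $Y$ with $\|Y-J|_S\|\le\tau$, using at most $Cs\,e^{C\omega s}$ evaluations. Version R does so with probability at least $1-\gamma$, using at most $Cs(s+\ln(1/\gamma))\,e^{C\omega^2s}$ evaluations.*

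**Proof.** *Version D.* By (3) and Proposition 2, the error on each block is at most $8\tau\sqrt\omega$. By the Cauchy–Schwarz inequality, the error on $S$ is at most $8\tau\sqrt{\omega k}\le\tau$. Each block has dimension at most $1+128\omega s$, so at most $2s\cdot5^{1+128\omega s}$ evaluations are made.

*Version R.* Let $P=\mathbb E|\chi_w(z)|$, so that $\theta P\le\mu\le P$. By symmetry, $\mathbb E[\chi_w(z)z]=\mu w$. The reflection $z'=z-2\langle w,z\rangle w$ preserves the law of $z$ and reverses the sign of $\chi_w$. Proposition 1 therefore gives

$$\|\mathbb E[\chi_w(z)e(rz)]\|=\tfrac12\big\|\mathbb E[\chi_w(z)(e(rz)-e(rz'))]\big\|\le2Lr^2\mu .$$

The vector

$$X_w(z)=\Big(\chi_w(z)z,\ \frac{\chi_w(z)e(rz)}{2Lr^2},\ |\chi_w(z)|\Big)$$

has norm at most $3/2$. By [14, Theorem 3.5], the average of $T$ independent centered vectors of norm at most $b$ in a Hilbert space has norm at least $t$ with probability at most $2e^{-Tt^2/(2b^2)}$. Take $b=3$ and $t=\mu/4$. With probability at least $1-\gamma$, the sample mean of $X_w$ is within $\mu/4$ of its expectation for all $w$ in the net. This event does not involve the evaluation errors.

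On this event, $\|\tilde w-w\|\le1/4$ and

$$\|y_w-J\tilde w\|\le\frac{\frac54\cdot2Lr^2\mu+\frac54P\cdot2\delta}{\mu r}\le\frac52\Big(Lr+\frac{\delta}{\theta r}\Big)\le\frac\tau4 .$$

Proposition 2 gives the required accuracy.

It remains to bound $T$. The density of $\langle w,z\rangle$ is $c_s(1-t^2)^{(s-3)/2}$, with $c_s\ge c\sqrt s$. Since $\theta\le1/4$, integration over $[\theta,2\theta]$ gives $P\ge c\theta\sqrt s\,e^{-4\theta^2s}$. Hence $\mu\ge\theta P\ge cs^{-1/2}e^{-C\omega^2s}$, which proves the bound on the $2T$ evaluations. □

## 3. A box-constrained Broyden method for noisy systems

We now correct a finite-difference matrix along the directions that matter for a Newton step.

**Algorithm 2. Broyden correction**

Given $x\in\Omega$, $b\in\mathbb R^m$, and $\tau$ as in Algorithm 1.

- **Step 1.** Let $B$ have columns $D(r_0e_i)/r_0$, where $e_1,\dots,e_n$ are the coordinate vectors.
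- **Step 2.** Let $W$ be spanned by orthonormal eigenvectors of $B^TB$ for its $p+1$ smallest eigenvalues. Choose a subspace $S$ of dimension $\min\{n,p+2\}$ containing $W$ and $B^\dagger b$. Compute $Y$ by Algorithm 1.
- **Step 3.** If $\|Y-B|_S\|\le3\tau$, return $B$. Otherwise choose a unit vector $w\in S$ with $\|Yw-Bw\|>3\tau$, set
$$B\leftarrow B+(Yw-Bw)w^T,$$
and go to Step 2.

We call a use of Algorithm 1 *successful* if $\|Y-J|_S\|\le\tau$.

**Proposition 4.** *Assume (A1) and that all calls to Algorithm 1 are successful. Then Algorithm 2 stops after at most $1+2n\omega\le n$ calls, and its output satisfies*

$$\sigma_m(J)\le\sigma_m(B)+4\tau .\tag{4}$$

*If $\sigma_m(B)>0$, then also*

$$\|J|_{\ker B}\|\le4\tau,\qquad \|b-JB^\dagger b\|\le4\tau\|B^\dagger b\|.\tag{5}$$

**Proof.** By (3), initially $\|B-J\|_F^2\le4n\omega\tau^2$. An update leaves $B-J$ unchanged on $w^\perp$. The norm of $(B-J)w$ exceeds $2\tau$ before the update and is at most $\tau$ afterwards. Thus $\|B-J\|_F^2$ decreases by more than $3\tau^2$, and there are at most $4n\omega/3$ updates.

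At termination, $\|(B-J)|_S\|\le4\tau$. By the Courant–Fischer theorem, $\sigma_m(J)$ is the minimum of $\|J|_V\|$ over subspaces $V$ of dimension $p+1$. Hence

$$\sigma_m(J)\le\|J|_W\|\le\|B|_W\|+4\tau=\sigma_m(B)+4\tau .$$

If $\sigma_m(B)>0$, then $\ker B\subset W\subset S$ and $BB^\dagger b=b$. This gives (5). □

The outer iteration is a damped Newton method, with a steplength of the type studied in [15].

**Algorithm 3. Solution of (1)**

Set $\tau=\sigma/(600\beta)$ and $k=0$.

- **Step 1.** Evaluate $b=\tilde F(x_k)$. If $\|b\|\le30\beta\delta$, return $x_k$.
- **Step 2.** Compute $B$ by Algorithm 2 at $x_k$.
- **Step 3.** Let $d_k$ solve
$$\min_d\ \|B^\dagger(Bd+b)\|\quad\text{subject to}\quad x_k+d\in\Omega,\quad\|d\|\le2\|b\|/\sigma .\tag{6}$$
- **Step 4.** Set $\alpha_k=\min\{1,\sigma^2/(8L\|b\|)\}$ and $x_{k+1}=x_k+\alpha_kd_k$. Increase $k$ and go to Step 1.

**Theorem 1.** *Assume (A1)–(A3) and $\nu\le c/\beta^2$, and let $K=1+20\nu\Lambda+3\ln\Lambda$. With Version D, Algorithm 3 solves (1) using at most*

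$$CKn(p+1)\,e^{C\beta^2\nu p}$$

*evaluations. With Version R and $\gamma=1/(3nK)$, it does so with probability at least $2/3$ within*

$$CKn(p+1)\big(p+\ln(3nK)\big)\,e^{C\beta^4\nu^2p}$$

*evaluations. All evaluation points belong to $\Omega$.*

**Proof.** Here $\omega=600^2\beta^2\nu$, and we choose $c$ so that $\omega\le1/1600$. Suppose first that all calls to Algorithm 1 are successful. Let $x_k\in\Gamma$ and $\|b\|>30\beta\delta$, and write $F=F(x_k)$, $J=J(x_k)$.

*The direction.* By (4), $\sigma_m(B)\ge\sigma/2$. Put $d^0=-B^\dagger b$, and let $\Pi=B^\dagger B$ be the orthogonal projector onto $(\ker B)^\perp$. Then $\|d^0\|\le2\|b\|/\sigma$, and (5) gives

$$\|F+Jd^0\|\le\delta+8\tau\|b\|/\sigma,\qquad \|J(I-\Pi)\|\le4\tau .$$

The objective of (6) is $\|\Pi(d-d^0)\|$. Every $d$ feasible for (6) has $\|d-d^0\|\le4\|b\|/\sigma$, so

$$\|F+Jd-J\Pi(d-d^0)\|\le\eta:=\delta+24\tau\|b\|/\sigma .\tag{7}$$

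Moreover,

$$J\Pi J^T=JJ^T-J(I-\Pi)J^T\succeq(\sigma^2-16\tau^2)I .$$

The range of $\Pi$ has dimension $m$, so $\|J\Pi z\|\ge\frac\sigma2\|\Pi z\|$ for all $z$.

Since $\|F\|\le2\|b\|$, the vector in (A3) is feasible for (6). By (7), its objective value is at most $2\eta/\sigma$. The same then holds for $d_k$, and (7) and (A2) yield $\|F+Jd_k\|\le(1+2\kappa)\eta$. If $\Omega=\mathbb R^n$, then $d^0$ is feasible, the minimum in (6) is zero, and $\|F+Jd_k\|\le\eta$. In both cases,

$$\|F+Jd_k\|\le3\beta\eta\le0.22\,\|b\| .$$

*The decrease.* We have $x_{k+1}\in\Omega$ and $\frac{29}{30}\|b\|\le\|F\|\le\frac{31}{30}\|b\|$. By (A1),

$$\begin{aligned}\|F(x_{k+1})\|&\le(1-\alpha_k)\|F\|+0.22\,\alpha_k\|b\|+2L\alpha_k^2\|b\|^2/\sigma^2\\&\le\|F\|-0.49\,\alpha_k\|b\|\\&\le\|F\|-\min\Big\{\frac{\|F\|}3,\frac{\sigma^2}{20L}\Big\}.\end{aligned}$$

In particular, $x_{k+1}\in\Gamma$. The second term attains the minimum in at most $20\nu\Lambda$ iterations. Since $\|F\|>29\delta$ before termination, the first does so in at most $3\ln\Lambda$ iterations. Thus Step 1 is executed at most $K$ times, and the returned point has residual at most $31\beta\delta$.

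*The cost.* By Proposition 4, an iteration uses at most $2n+1$ evaluations and $n$ calls to Algorithm 1, with $s\le p+2$. Proposition 3 gives the two bounds. In Version R each call fails with conditional probability at most $\gamma$. Hence the probability of a failure among the first $nK$ calls is at most $1/3$. □

**Remark 1.** For $m=n$, Version D costs $O(n)$ evaluations per iteration, the same order as finite-difference Newton with exact values. Without bounds, neither the admissible noise level, the cost, nor the final residual depends on $\kappa$.

## 4. Lower bounds

We use the following estimate [1, Lemma 2.2]. If $v$ is uniform on the unit sphere of $\mathbb R^q$, $y\in\mathbb R^q$ and $0<\theta\le1/2$, then

$$\mathbb P\big(|\langle v,y\rangle|>\theta\|y\|\big)\le2e^{-q\theta^2/2}.\tag{8}$$

In all examples $x_0=0$, and $\tilde F$ is a fixed function of $x$. We take $\Omega=\mathbb R^n$ in Sections 4.1 and 4.2.

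### 4.1. Deterministic methods

We need a smoothing result whose constants do not depend on the dimension.

**Lemma 1.** *Let $g_0$ be a $\lambda$-Lipschitz real function on a finite set $E\subset\mathbb R^q$. There is a $\lambda$-Lipschitz function $g$ on $\mathbb R^q$, with $L$-Lipschitz gradient, such that $|g-g_0|\le\lambda^2/L$ on $E$.*

**Proof.** By McShane's theorem [12] and truncation, $g_0$ extends to a bounded $\lambda$-Lipschitz function on $\mathbb R^q$. Put

$$h(z)=\inf_y\Big\{g_0(y)+\frac L4\|z-y\|^2\Big\},\qquad g(x)=\sup_z\Big\{h(z)-\frac L2\|z-x\|^2\Big\}.$$

Lasry and Lions [9] proved that, for bounded uniformly continuous $g_0$, this function $g$ has an $L$-Lipschitz gradient. Both operations preserve the Lipschitz constant $\lambda$. Finally, $g_0-\lambda^2/L\le h\le g_0$ and $h\le g\le h+\lambda^2/(2L)$. □

**Theorem 2.** *Let $\nu\le1$, $\rho\ge0$ and $N+2\le e^{\nu(p+1)/32}$. For every deterministic method with budget $N$ there are $F$ and $\tilde F$ satisfying (2) such that*

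- *$F(0)=\rho e_1$;*
- *$J$ is $L$-Lipschitz, with singular values in $[\sigma,3\sigma]$ on all of $\mathbb R^n$;*
- *the output satisfies $F_1(\hat x)\ge\rho-\delta$.*

**Proof.** Write $x=(y,z)\in\mathbb R^{p+1}\times\mathbb R^{m-1}$, and run the method with the answers $(\rho,\sigma z)$. Let $E$ consist of $0$ and the $y$-components of the evaluation points and of the output.

Put $\theta=\sqrt{\nu/8}$. There are fewer than $(N+2)^2/2$ pairs in $E$. By (8), there is a unit vector $v$ such that

$$|\langle v,y-y'\rangle|\le\theta\|y-y'\|\qquad\text{for all }y,y'\in E .$$

Thus $g_0(y)=2\sigma\langle v,y\rangle$ is $2\sigma\theta$-Lipschitz on $E$. Take $g$ from Lemma 1 and define

$$F(y,z)=\big(\rho+2\sigma\langle v,y\rangle-g(y)+g(0),\ \sigma z\big).$$

Since $\theta\le1/2$, we have $\sigma\le\|\nabla F_1\|\le3\sigma$ everywhere. The other singular values of $J$ equal $\sigma$. For $y\in E$,

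$$|F_1(y,z)-\rho|\le8\sigma^2\theta^2/L=\delta .$$

So the answers given satisfy (2), and $F_1(\hat x)\ge\rho-\delta$. At all other points set $\tilde F=F$. □

**Remark 2.** Let $m=n$, $\nu\le1$ and $N+2\le e^{\nu n/32}$. Run a deterministic method with the answers $4\sigma x$, and construct $f=F_1$ as above, with $y=x$ and $\rho=0$. Both maps $4\sigma x\pm f(x)e_1$ are consistent with the answers. Their Jacobians have singular values in $[\sigma,7\sigma]$ and differ at $0$ by at least $2\sigma$. Hence the method cannot guarantee an estimate of $J(0)$ with error below $\sigma$. Algorithm 3 finds Newton directions without such an estimate.

### 4.2. Randomized methods

The next argument, which hides a direction by altering the values on an equatorial band, follows [8,16,17].

**Lemma 2.** *Let $y\in\mathbb R^q$ denote $q$ of the coordinates of $x$, and let $0<\theta\le1/2$. Suppose that maps $F_v$, indexed by the unit vectors $v\in\mathbb R^q$, and a map $\bar F$ satisfy*

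$$\|F_v(x)-\bar F(x)\|\le\delta\quad\text{whenever }x\in\Omega\text{ and }|\langle v,y\rangle|\le\theta\|y\| .$$

*Let $N+1\le\frac14e^{q\theta^2/2}$. For every randomized method with budget $N$ there are $v$ and a function $\tilde F$ within $\delta$ of $F_v$ such that $\|F_v(\hat x)-\bar F(\hat x)\|\le\delta$ with probability at least $1/2$.*

**Proof.** Let $\tilde F=\bar F$ on the band and $\tilde F=F_v$ elsewhere. Fix the random choices of the method and run it on $\bar F$. Its evaluation points and output do not depend on $v$. By (8), for uniform $v$ they all lie in the band with probability at least $1/2$. In that case the run on $\tilde F$ is identical. Averaging over the random choices gives a suitable $v$. □

The next two examples come from one family of maps. Fix a $C^\infty$ function $\varphi:[0,\pi]\to[0,\pi]$ with $\varphi=0$ on $[0,2\pi/3]$, $\varphi'>0$ on $(2\pi/3,\pi]$, and $\varphi(t)=t$ near $\pi$. Let $\zeta:[0,\infty)\to[0,1]$ be $C^\infty$, equal to $0$ near the origin and to $1$ for large arguments. Put

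$$A(r,t)=(1-\zeta(r))\,t+\zeta(r)\varphi(t).$$

Let $q\ge2$. For a unit vector $v\in\mathbb R^q$, write $y=r(\cos t\;v+\sin t\;w)$, where $r=\|y\|$, $t\in[0,\pi]$ and $w\perp v$ is a unit vector. Define

$$H_v(y)=r\big(\cos A(r,t)\;v+\sin A(r,t)\;w\big).$$

This map preserves norms and moves most of each large sphere to the direction $v$.

**Lemma 3.** *The map $H_v$ is smooth, with bounded first and second derivatives. The gradient of $f_v=\langle v,H_v\rangle$ is bounded away from zero on $\mathbb R^q$. If $\zeta<1$ on $[0,2]$, the singular values of $H_v'$ are bounded away from zero for $\|y\|\le2$. All bounds depend only on $\varphi$ and $\zeta$.*

**Proof.** We have

$$H_v(y)=r\cos A\;v+\frac{\sin A}{\sin t}\,(y-\langle v,y\rangle v).$$

The coefficients $\cos A$ and $\sin A/\sin t$ are smooth functions of $r$ and $\cos t=\langle v,y\rangle/r$. Near $t=\pi$ this holds because $A=t$. Near $t=0$ we have $A=(1-\zeta)t$, so both are analytic in $\zeta$ and $t^2$, and $t^2$ is analytic in $\cos t$. Also, $H_v$ is the identity near $0$ and is positively homogeneous of degree one for large $r$. The chain rule now gives derivative bounds independent of $q$.

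Since $f_v=r\cos A$,

$$\|\nabla f_v\|^2=(\cos A-rA_r\sin A)^2+(A_t\sin A)^2 .$$

This equals $1$ if $\sin A=0$. It is positive otherwise, because $A_t=0$ forces $\zeta=1$ and $t\le2\pi/3$, hence $A=0$. It is continuous in $(r,t)$ and independent of $r$ for large $r$, so it has a positive minimum.

In suitable orthonormal frames, $H_v'$ is block diagonal with blocks

$$\begin{pmatrix}1&0\\ rA_r&A_t\end{pmatrix}\qquad\text{and}\qquad\frac{\sin A}{\sin t}\,I_{q-2}.$$

Where $\zeta<1$, both $A_t$ and the continuous extension of $\sin A/\sin t$ are positive. Compactness of $[0,2]\times[0,\pi]$ gives the last bound. □

**Theorem 3.** *There is an absolute constant $\kappa_0\ge3$ with the following property. Let $\nu\le1$, $\rho\ge0$ and $N+1\le\frac14e^{c\nu^2(p+1)}$. For every randomized method with budget $N$ there are $F$ and $\tilde F$ satisfying (2) such that*

- *$F(0)=\rho e_1$;*
- *$J$ is $L$-Lipschitz, with singular values in $[\sigma,\kappa_0\sigma]$ on all of $\mathbb R^n$;*
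- *$F_1(\hat x)\ge\rho-\delta$ with probability at least $1/2$.*

**Proof.** For $c\le1$, the condition on $N$ forces $q=p+1\ge2$. Fix $\zeta$ with $\zeta=1$ on $[2,\infty)$. By Lemma 3 there are absolute constants $0<c_1\le1\le C_1$ with

$$c_1\le\|\nabla f_v\|\le C_1,\qquad\|\nabla^2f_v\|\le C_1 .$$

Let $\bar f(y)=r\cos A(r,\pi/2)$. This function is nonnegative and independent of $v$. If $|\cos t|\le\theta\le1/2$, then $\varphi(t)=0$ and

$$|f_v(y)-\bar f(y)|\le r(1-\zeta(r))\,|t-\pi/2|\le4\theta .$$

Put $\ell=C_1\sigma/(c_1L)$ and, for $(y,z)\in\mathbb R^{p+1}\times\mathbb R^{m-1}$,

$$F_v(y,z)=\Big(\rho+\frac{\sigma\ell}{c_1}f_v(y/\ell),\ \sigma z\Big).$$

This map has the first two properties, with $\kappa_0=\max\{3,C_1/c_1\}$. Define $\bar F$ in the same way from $\bar f$. Then $\bar F_1\ge\rho$, and Lemma 2 applies with $\theta=c_1^2\nu/(4C_1)$. □

The following theorem shows that a restriction on $\nu$ is needed in Theorem 1 even for square systems.

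**Theorem 4.** *For every $\Lambda>1$ there are $\nu_\Lambda$ and $\kappa_\Lambda$, independent of $n$ and $m$, with the following property. Let $\nu\ge\nu_\Lambda$, $\kappa\ge\kappa_\Lambda$ and $N+1\le\frac14e^{m/8}$. For every randomized method with budget $N$ there is a problem satisfying (2) and (A1)–(A3), with $\|F(0)\|=\Lambda\delta$, on which $\|F(\hat x)\|\ge(\Lambda-1)\delta$ with probability at least $1/2$.*

**Proof.** The condition on $N$ forces $m\ge2$. Normalize $\delta=1/\Lambda$, and choose $\zeta$ so that

$$\zeta<1\text{ on }[0,2],\qquad r(1-\zeta(r))\le\delta/\pi\ \text{ for all }r .$$

Let $y$ consist of the first $m$ coordinates of $x$, and let $Q_v$ be an orthogonal matrix with $Q_vv=e_1$. Define

$$F_v(x)=e_1+Q_vH_v(y),\qquad \bar F(x)=(1+\|y\|)e_1 .$$

Since $H_v$ preserves norms, $\|y\|\le2$ on $\Gamma$. By Lemma 3, the assumptions hold with $L,\sigma,\kappa$ depending only on $\Lambda$. They remain true for larger $L$ and $\kappa$.

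If $|\cos t|\le1/2$, then $A=(1-\zeta)t$ and $\|H_v(y)-rv\|\le rA\le\delta$. Apply Lemma 2 with $q=m$ and $\theta=1/2$, and use $\|\bar F\|\ge1$. □

### 4.3. The effect of one bound

Theorem 1 reaches the residual $31\delta$ without bounds, and $31\kappa\delta$ with them. The factor $\kappa$ cannot be avoided at polynomial cost.

**Theorem 5.** *Let $m=n$, $\Omega=\{x:x_1\ge0\}$, $\kappa\ge16$, $\Lambda\ge\kappa/4$, $\nu\le1$ and $N+1\le\frac14e^{c\nu^2(n-1)/\kappa^4}$. For every randomized method with budget $N$ there is a problem satisfying (2) and (A1)–(A3) on which $\|F(\hat x)\|\ge\kappa\delta/16$ with probability at least $1/2$.*

**Proof.** Write $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$. Fix a smooth $\xi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The Hessian of

$$h_v(y)=\langle v,y\rangle\,\xi(\|y\|/R)$$

has norm at most $C_2/R$, for an absolute constant $C_2\ge1$. Put $M=\kappa/4$, $a=\delta/(4\sigma)$, $R=2C_2\sigma M/L$, and

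$$F_v(t,y)=2\sigma\big(M(t+a-h_v(y)),\ y-av\big).$$

Then (A1) holds and $\|F_v(0)\|\le M\delta$. The second block shows that $\|y\|\le M\delta/\sigma\le R$ on $\Gamma$.

For $\|y\|\le R$ the map is affine, with Jacobian

$$2\sigma\begin{pmatrix}M&-Mv^T\\0&I\end{pmatrix}.$$

This matrix has norm at most $4M\sigma=\kappa\sigma$, and its inverse has norm at most $1/\sigma$. The same region contains the zero $x^*=(0,av)\in\Omega$. Thus (A2) holds, and (A3) holds with $d=x^*-x$.

Let $\bar F(t,y)=2\sigma(M(t+a),y)$. Since $t\ge0$, we have $\|\bar F\|\ge\kappa\delta/8$ on $\Omega$. If $|\langle v,y\rangle|\le\theta\|y\|$ with $\theta=\nu/(C_2\kappa^2)$, then

$$\|F_v-\bar F\|\le4\sigma M\theta R+2\sigma a=\delta .$$

By Lemma 2, the residual is at least $\kappa\delta/8-\delta\ge\kappa\delta/16$ with probability at least $1/2$. □

### 4.4. The noise thresholds

Fix $n,m,\kappa,\Lambda$. Let $\nu_{\rm det}(N)$ be the supremum of the levels $\nu$ at which some deterministic method with budget $N$ solves every problem satisfying (2) and (A1)–(A3). Define $\nu_{\rm rand}(N)$ in the same way for randomized methods.

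**Corollary 1.** *Fix $\Lambda\ge33$ and $\kappa\ge\max\{\kappa_0,\kappa_{33}\}$. For all sufficiently large $n$, all $1\le m\le n$ and all $n^4\le N\le e^{cn}$,*

$$\nu_{\rm det}(N)\asymp\min\Big\{1,\frac{\ln N}{n-m+1}\Big\},\qquad \nu_{\rm rand}(N)\asymp\min\Big\{1,\sqrt{\frac{\ln N}{n-m+1}}\Big\}.$$

*The implied constants depend only on $\kappa$ and $\Lambda$.*

**Proof.** In Theorem 1 the factors in front of the exponentials are $O(n^3)=O(N^{3/4})$. If $\nu$ is a sufficiently small multiple of the stated quantity, the theorem applies and the exponential is at most $N^{1/8}$. This proves the lower estimates.

For the upper estimates, note that the class of problems grows with $L$, so failure at one noise level implies failure at all larger levels. Apply Theorem 2 with $\rho=33\delta$ and $\nu=C\ln N/(p+1)$, and Theorem 3 with the same $\rho$ and $\nu=C\sqrt{\ln N/(p+1)}$. In these examples $\beta=1$ and the residual is at least $32\delta$. This proves each estimate when the corresponding value of $\nu$ is at most $1$.

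In the remaining cases it suffices to bound $\nu_{\rm rand}$ by a constant, since $\nu_{\rm det}\le\nu_{\rm rand}$. As $N\le e^{cn}$, such a bound follows from Theorem 4 with $\Lambda=33$ if $m\ge n/2$, and from Theorem 3 with $\nu=1$ otherwise. □

## 5. The optimization phase

By (5), the kernel of the corrected Broyden matrix approximates the tangent space. We use this for the problem

$$\text{minimize }\langle a,x\rangle\quad\text{subject to}\quad F(x)=0,\tag{9}$$

where $a$ is a known unit vector, $\Omega=\mathbb R^n$, $m<n$ and $F(x_0)=0$. A measured nonlinear objective can be brought to this form by adding one variable and one equation, which leaves $p$ unchanged.

In this section we assume (2), (A1), and

$$\sigma_m(J(x))\ge\sigma,\quad\langle a,x_0-x\rangle\le\Delta\qquad\text{whenever }\|F(x)\|\le\sigma^2/L .\tag{10}$$

A point is *$\varepsilon$-stationary* if $\|F(x)\|\le\varepsilon^2\sigma^2/L$ and the projection of $a$ onto $\ker J(x)$ has norm at most $\varepsilon$. The upper bound below uses the target-following idea of [5].

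**Theorem 6.** *Let $0<\varepsilon\le1/2$, $\nu\le c\varepsilon^2$ and $K=1+800L\Delta/(\sigma\varepsilon^2)$.*

*(a) Under the assumptions of this section, a deterministic method finds an $\varepsilon$-stationary point with at most $CKnp\,e^{C\nu p/\varepsilon^2}$ evaluations. A randomized method does so with probability at least $2/3$ within $CKnp\,(p+\ln(3nK))\,e^{C\nu^2p/\varepsilon^4}$ evaluations.*

*(b) Let $p\ge2$ and $\Delta\ge C\sigma/L$. A deterministic method that succeeds on all such problems needs a budget of at least $e^{c\nu p/\varepsilon^2}-2$. A randomized method with success probability $2/3$ needs at least $\frac14e^{c\nu^2p/\varepsilon^4}-1$.*

**Proof.** (a) Let $G(x)=(F(x),\sigma\langle a,x\rangle)$. This map has $m+1$ components and the same constants $L$ and $\delta$. Put $\tau=\varepsilon\sigma/400$ and $h=\varepsilon^2\sigma^2/(600L)$. For small $c$ we have $\delta\le h/4$ and $L\delta/\tau^2\le1/1600$.

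At a point with $\|F(x)\|\le h$, apply Algorithm 2 to $G$ with $b=(\tilde F(x),h)$. Note that $\|b\|\le3h$. We distinguish two cases.

If $\sigma_{m+1}(B)\le\varepsilon\sigma/8$, stop. By (4) there is a unit vector $(\lambda,\lambda_0)$ with

$$\|J^T\lambda+\sigma\lambda_0a\|\le\varepsilon\sigma/4 .$$

By (10), $\|\lambda\|\le|\lambda_0|+1/4$, so $|\lambda_0|\ge1/2$. Projecting onto $\ker J$ shows that $x$ is $\varepsilon$-stationary.

Otherwise move to $x+d$, where $d=-B^\dagger b$. Then $\|d\|\le24h/(\varepsilon\sigma)$, and (5) gives $\|b+G'(x)d\|\le h/4$. Consequently,

$$\|F(x+d)\|\le\delta+\frac h4+\frac L2\|d\|^2\le h,\qquad\langle a,d\rangle\le-\frac{3h}{4\sigma}=-\frac{\varepsilon^2\sigma}{800L}.$$

By (10), Algorithm 2 is called at most $K$ times. The evaluations and the failure probability are counted as in Theorem 1.

(b) Put $\sigma'=2\varepsilon\sigma$, $L'=L/(1+\kappa_0^2)$ and $h'=\sigma'^2/L'$. The noise level $\nu'=\delta/h'$ is a constant multiple of $\nu/\varepsilon^2$ and is at most $1$. Consider the scalar functions $f$ on $\mathbb R^p$ from Theorems 2 and 3, with one equation, $\rho=0$, and constants $L',\sigma'$.

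Let $\psi(t)=t$ for $t\ge-h'$, let $\psi'$ increase linearly from $0$ to $1$ on $[-2h',-h']$, and let $\psi$ be constant below $-2h'$. Then $\hat f=\psi\circ f\ge-2h'$. The gradient of $\hat f$ is Lipschitz with constant $L'+(\kappa_0\sigma')^2/h'=L$.

For $x=(y,t,z)\in\mathbb R^p\times\mathbb R\times\mathbb R^{m-1}$, consider the problem

$$\text{minimize }t\quad\text{subject to}\quad F(x)=(\sigma t-\hat f(y),\ \sigma z)=0 .$$

It satisfies (10) when $\Delta\ge C\sigma/L$. Since $\psi$ is 1-Lipschitz, one noisy value of $f$ supplies one value of $F$ satisfying (2). A method for (9) therefore gives a method with the same budget for $f$.

The projection of the objective vector onto $\ker J$ has norm

$$\frac{\|\nabla\hat f(y)\|}{\sqrt{\sigma^2+\|\nabla\hat f(y)\|^2}} .$$

If $f(y)\ge-\delta\ge-h'$, then $\|\nabla\hat f(y)\|\ge2\varepsilon\sigma$, and this norm exceeds $\varepsilon$. An $\varepsilon$-stationary point must therefore have $f(y)<-\delta$. Theorems 2 and 3, with noise level $\nu'$, give the two bounds. □

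## 6. Conclusions

For regular systems with bounded evaluation errors and small $\nu$, the exponential part of the cost is governed by $n-m$. Broyden updates remove the dependence of the exponent on the number of equations. What remains is $\nu(n-m)$ for deterministic methods and $\nu^2(n-m)$ for randomized ones, and both are optimal up to constants when the condition number is fixed. Bounds preserve these orders but can raise the attainable residual from order $\delta$ to order $\kappa\delta$. For equality constrained optimization without bounds, the same exponents hold with $\nu/\varepsilon^2$ in place of $\nu$.

The results concern evaluations only, and the constants have not been optimized. Version R processes a net whose size is exponential in $n-m$, so an implementation with efficient arithmetic remains to be found. The example in Theorem 4 is regular on the initial level set but not everywhere. We do not know whether square systems that are regular on all of $\mathbb R^n$ tolerate more noise.
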